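# A short joint proof of the breakdown points of three location-free scale estimates for fuzzy data

Claude

*Autonomous unpublished manuscript*

***Abstract*—De la Rosa de Sáa, Lubiano, Sinova, Filzmoser and Gil extended the scale estimates S, Q and T of Rousseeuw and Croux to fuzzy data. They showed that, at any sample of $n\ge 2$ distinct fuzzy numbers, each estimate has explosion breakdown point $\lfloor (n+1)/2\rfloor/n$ and implosion breakdown point $\lfloor n/2\rfloor/n$.**

**This paper derives all six values from two elementary bounds: a tight subsample of size $\lfloor n/2\rfloor+1$ makes the three estimates small, and a separated subsample of size $\lfloor (n+1)/2\rfloor+1$ makes them large. The bounds need only counting and one use of the triangle inequality.**

**The maximality of the value $\lfloor n/2\rfloor/n$ is also proved. No scale estimate exceeds it at a sample of even size or at a sample containing a real number, so none can guarantee more over all samples of distinct observations. For each odd $n\ge 3$, an example shows that this upper bound does not hold at every individual fuzzy sample.**

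***Index Terms*—explosion, finite sample breakdown point, fuzzy data, implosion, pairwise distances, robust scale estimate**

## I. Introduction

Ratings, judgements and other imprecise observations are often recorded as fuzzy numbers. Such datasets may contain atypical values, and a useful summary of their spread should withstand a fair number of them.

One such summary is the median distance deviation about the fuzzy median (see De la Rosa de Sáa *et al.* [1]). To avoid computing a fuzzy median, De la Rosa de Sáa *et al.* [2] extended three estimates of Rousseeuw and Croux [3], [4] that depend only on distances between observations. The main result of [2], Theorems IV.1–IV.3 there, gives their finite sample breakdown points (see Donoho and Huber [5]) at samples without ties. The robustness of scale measures for fuzzy data is also the subject of the thesis [6].

The closest earlier argument is that for real data (see Rousseeuw and Croux [4]). It takes one estimate at a time and checks four inequalities, an upper and a lower one for explosion and for implosion. For three estimates this makes twelve inequalities. Three ingredients used below come from that argument: repeating an observation to cause implosion, using equally spaced outliers to cause explosion, and taking half the smallest distance in the sample as a lower bound. In general metric spaces, breakdown points have recently been studied for location estimates that minimize a quantile of distances (see Nienkötter *et al.* [7]).

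The aim of this paper is to replace the twelve verifications by one pair of bounds. The simplification comes from the following observations:

- causing explosion and resisting implosion are instances of the same lower bound;
- causing implosion and resisting explosion are instances of the same upper bound;
- both bounds hold for the three estimates at once, wherever the observations outside a certain subsample lie. Hence no estimate has to be evaluated on a contaminated sample, and the outliers need not be placed beyond an extreme observation.

The theorems in [2] also describe $\lfloor n/2\rfloor/n$ as the highest possible breakdown point of a scale estimate. For real data this is classical (see Davies [8], and Davies and Gather [9]). Translations by fuzzy numbers are not generally invertible, so the fuzzy statement needs some care. We prove that no scale estimate can guarantee a higher value over the samples without ties, and that the stronger sample-by-sample reading is true for even $n$ and false for odd $n\ge3$.

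Section II recalls the notions on fuzzy numbers that are needed. Section III presents the estimates and the two bounds. Section IV states the breakdown theorems and then gives the proofs. Section V contains the example for odd sample sizes, and Section VI some final comments.

## II. Preliminary tools

### A. Fuzzy numbers and their distance

**Definition II.1.** *A (bounded) **fuzzy number** is a function $\widetilde U:\mathbb R\to[0,1]$ whose levels $\widetilde U_\alpha=\{x:\widetilde U(x)\ge\alpha\}$, $0<\alpha\le1$, and $\widetilde U_0=\mathrm{cl}\{x:\widetilde U(x)>0\}$ are nonempty compact intervals.*

Sums and products by real scalars are taken levelwise, as Minkowski operations on intervals. A real number $a$ is identified with the fuzzy number all of whose levels are $\{a\}$. For $a\le b\le c\le d$, the trapezoidal number $\mathrm{Tra}(a,b,c,d)$ has levels $[a+\alpha(b-a),\,d-\alpha(d-c)]$.

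**Definition II.2.** (Diamond and Kloeden [10]) *The **1-norm distance** is*
$$\rho_1(\widetilde U,\widetilde V)=\frac12\int_0^1\Big(\big|\inf\widetilde U_\alpha-\inf\widetilde V_\alpha\big|+\big|\sup\widetilde U_\alpha-\sup\widetilde V_\alpha\big|\Big)\,d\alpha .$$

This is a metric on the fuzzy numbers [10], and all distances below refer to it. The formula gives
$$\rho_1(\widetilde U+s,\widetilde U+t)=|s-t|\qquad(s,t\in\mathbb R).\tag{1}$$

### B. Scale estimates

A *sample* is an $n$-tuple $\widetilde{\mathbf y}=(\widetilde y_1,\dots,\widetilde y_n)$ of fuzzy numbers. Observations are counted by their indices, so repeated values count separately. Operations on a sample act on each entry.

**Definition II.3.** (see [2]) *A **scale estimate** is a function $\tau$ from samples to $[0,\infty)$ such that*
$$\tau(c\cdot\widetilde{\mathbf y}+\widetilde U)=|c|\,\tau(\widetilde{\mathbf y})$$
*for every sample $\widetilde{\mathbf y}$, real number $c$ and fuzzy number $\widetilde U$.*

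## III. The location-free scale estimates and two bounds they share

Throughout the paper $n\ge2$, since for $n=1$ there are no pairs of observations. Put
$$h=\left\lfloor \frac n2\right\rfloor+1,\qquad l=\left\lfloor\frac{n+1}2\right\rfloor .$$
Then $1\le l\le h$, $h\ge2$ and
$$h+l=n+1.\tag{2}$$

### A. The three estimates

Given a sample $\widetilde{\mathbf y}$, let $r_i$ be the $h$-th smallest of the $n$ distances $\rho_1(\widetilde y_i,\widetilde y_j)$, $j=1,\dots,n$, with $j=i$ included. Write $r_{(1)}\le\dots\le r_{(n)}$ for these numbers in increasing order.

**Definition III.1.** (De la Rosa de Sáa *et al.* [2], after Rousseeuw and Croux [3], [4]) *The **location-free estimates** are*
$$\mathrm S(\widetilde{\mathbf y})=r_{(l)},\qquad \mathrm T(\widetilde{\mathbf y})=\frac1h\sum_{i=1}^h r_{(i)},$$
*and $\mathrm Q(\widetilde{\mathbf y})$, the $\binom h2$-th smallest of the distances $\rho_1(\widetilde y_i,\widetilde y_j)$, $i<j$.*

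In [2] they are denoted by $\widehat{\rho_1\text{-S}}$, $\widehat{\rho_1\text{-T}}$ and $\widehat{\rho_1\text{-Q}}$. They do not depend on the order of the observations. They are scale estimates, because passing from $\widetilde{\mathbf y}$ to $c\cdot\widetilde{\mathbf y}+\widetilde U$ multiplies all distances by $|c|$. Note that both S and T lie between $r_{(1)}$ and $r_{(h)}$.

### B. The two bounds

**Proposition III.1.** *Let $\tau\in\{\mathrm S,\mathrm Q,\mathrm T\}$ and let $\widetilde{\mathbf y}$ be any sample.*

*(i) If some $h$ observations are pairwise at distance at most $D$, then $\tau(\widetilde{\mathbf y})\le D$.*

*(ii) If some $l+1$ observations are pairwise at distance at least $\delta>0$, then $\tau(\widetilde{\mathbf y})\ge\delta/2$.*

The proof is given in Section IV-B.

## IV. Analysis of the finite sample breakdown points

### A. Statement of the results

**Definition IV.1.** (Donoho and Huber [5], as adapted in [2]) *Let $N_k(\widetilde{\mathbf x})$ be the set of samples obtained from $\widetilde{\mathbf x}$ by putting arbitrary fuzzy numbers in place of $k$ observations. The **explosion** and **implosion breakdown points** of $\tau$ at $\widetilde{\mathbf x}$ are*
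$$\mathrm{fsbp}^+(\tau,\widetilde{\mathbf x})=\min\Big\{\frac kn:\sup_{N_k(\widetilde{\mathbf x})}\tau=\infty\Big\},\qquad
\mathrm{fsbp}^-(\tau,\widetilde{\mathbf x})=\min\Big\{\frac kn:\inf_{N_k(\widetilde{\mathbf x})}\tau=0\Big\}.$$
*The smaller of the two is the **finite sample breakdown point** $\mathrm{fsbp}(\tau,\widetilde{\mathbf x})$.*

The first theorem contains all the equalities in Theorems IV.1–IV.3 of [2]. The second gives their maximality assertion.

**Theorem IV.1.** *Let $\widetilde{\mathbf x}$ be a sample of $n\ge2$ distinct fuzzy numbers, and let $\tau\in\{\mathrm S,\mathrm Q,\mathrm T\}$. Then*
$$\mathrm{fsbp}^+(\tau,\widetilde{\mathbf x})=\frac1n\left\lfloor\frac{n+1}2\right\rfloor,\qquad
\mathrm{fsbp}^-(\tau,\widetilde{\mathbf x})=\mathrm{fsbp}(\tau,\widetilde{\mathbf x})=\frac1n\left\lfloor\frac n2\right\rfloor .$$

**Theorem IV.2.** *Let $\tau$ be any scale estimate and $\widetilde{\mathbf x}$ a sample of size $n\ge2$. If $n$ is even, or if some observation is a real number, then*
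$$\mathrm{fsbp}(\tau,\widetilde{\mathbf x})\le\frac1n\left\lfloor\frac n2\right\rfloor .$$
*Consequently, for every $n\ge 2$, the highest breakdown point that a scale estimate can guarantee over all samples of $n$ distinct fuzzy numbers is $\lfloor n/2\rfloor/n$, and* S, Q *and* T *attain it.*

### B. Proofs

*Proof of Proposition III.1.* (i) The $h$ observations form $\binom h2$ pairs at distance at most $D$, so $\mathrm Q\le D$. Each of these $h$ observations has $r_i\le D$, so $\mathrm S,\mathrm T\le r_{(h)}\le D$.

(ii) List the $l+1$ separated observations first. By (2), there are $h-2$ others. Call two observations *close* if their distance is less than $\delta/2$. By the triangle inequality, no observation is close to two of the separated ones.

Each observation is therefore close to at most $1+(h-2)<h$ observations, itself included. Hence $\mathrm S,\mathrm T\ge r_{(1)}\ge\delta/2$.

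Likewise, the $j$-th of the $h-2$ others is close to at most $1+(j-1)=j$ observations listed before it, and no two separated observations are close. So there are at most $\sum_{j=1}^{h-2}j<\binom h2$ close pairs, and $\mathrm Q\ge\delta/2$. ∎

*Proof of Theorem IV.1.* Let $\delta>0$ and $D$ be the smallest and the largest distance between two different observations of $\widetilde{\mathbf x}$. We apply each part of Proposition III.1 twice.

- Fewer than $l$ replacements leave at least $h$ original observations, by (2). So $\tau\le D$ by (i).
- With $l$ replacements, the first $l+1$ observations can be made $\widetilde x_1,\ \widetilde x_1+t,\ \dots,\ \widetilde x_1+lt$, for any $t>0$. Then $\tau\ge t/2$ by (1) and (ii).
- Fewer than $h-1$ replacements leave at least $l+1$ original observations, by (2). So $\tau\ge\delta/2$ by (ii).
- With $h-1$ replacements, the first $h$ observations can all be made $\widetilde x_1$. Then $\tau=0$ by (i).

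Thus $\mathrm{fsbp}^+=l/n$ and $\mathrm{fsbp}^-=(h-1)/n=\lfloor n/2\rfloor/n\le l/n$. ∎

The remaining proof is the standard equivariance argument (see Davies and Gather [9, Section 3]), applied to dilations that are invertible on fuzzy numbers.

*Proof of Theorem IV.2.* Put $k=\lfloor n/2\rfloor$. If $n$ is odd, set aside one real observation $a$. If $n$ is even, set nothing aside and let $a=0$. Split the remaining $2k$ observations into two blocks of size $k$.

For $t>0$, the map $g_t(\widetilde U)=t\cdot\widetilde U+(1-t)a$ fixes $a$ and has inverse $g_{1/t}$. Form $\widetilde{\mathbf y}_t$ from $\widetilde{\mathbf x}$ by applying $g_t$ to the first block, and form $\widetilde{\mathbf z}_t$ from $\widetilde{\mathbf x}$ by applying $g_{1/t}$ to the second block. Both samples belong to $N_k(\widetilde{\mathbf x})$, and $\widetilde{\mathbf y}_t=g_t(\widetilde{\mathbf z}_t)$. Hence
$$\tau(\widetilde{\mathbf y}_t)=t\,\tau(\widetilde{\mathbf z}_t).$$
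As $t\to\infty$, either $\tau(\widetilde{\mathbf y}_t)$ is unbounded or $\tau(\widetilde{\mathbf z}_t)\to0$. In both cases $\mathrm{fsbp}(\tau,\widetilde{\mathbf x})\le k/n$.

The last assertion follows from this bound at the sample $(1,2,\dots,n)$, together with Theorem IV.1. ∎

## V. Example-based analysis of the upper bound for odd sample sizes

This section is not needed for the preceding proofs. It shows that the hypothesis on the sample in Theorem IV.2 cannot simply be dropped.

**Proposition V.1.** *For each odd $n=2k+1\ge3$ there are a scale estimate $\sigma$ and a sample $\widetilde{\mathbf x}$ of $n$ distinct trapezoidal fuzzy numbers with $\mathrm{fsbp}(\sigma,\widetilde{\mathbf x})>\lfloor n/2\rfloor/n$.*

*Proof.* For a sample $\widetilde{\mathbf y}$, consider the nonnegative left and right spreads
$$u_i=\inf(\widetilde y_i)_1-\inf(\widetilde y_i)_0,\qquad v_i=\sup(\widetilde y_i)_0-\sup(\widetilde y_i)_1 .$$
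With Me denoting the median, define
$$\sigma(\widetilde{\mathbf y})=\mathrm{Me}_i\{u_i+v_i\}-\min_i u_i-\min_i v_i\ \ge 0 .$$
Adding a fuzzy number to the sample adds one constant to all the $u_i$ and another to all the $v_i$, which leaves $\sigma$ unchanged. Multiplying the sample by $c$ multiplies all spreads by $|c|$, and exchanges left and right if $c<0$. So $\sigma$ is a scale estimate.

Take $\widetilde x_i=\mathrm{Tra}(-i,0,0,n+1-i)$, $i=1,\dots,n$. After at most $k$ replacements, at least $k+1$ original observations remain, so $\mathrm{Me}_i\{u_i+v_i\}=n+1$. Let $p$ and $q$ be the smallest and the largest of their indices. Then $q-p\ge k$, and
$$0\le\min_i u_i+\min_i v_i\le p+(n+1-q)\le n+1-k .$$
Therefore $1\le k\le\sigma\le n+1$ on all these samples, and $\sigma$ neither explodes nor implodes. ∎

**Remark V.1.** The estimate $\sigma$ vanishes on real data, but this is not essential. The scale estimate $\sigma+\mathrm Q$ agrees with Q on real data. It also withstands $k=l-1$ replacements at the same sample, because Q stays bounded by Theorem IV.1.

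## VI. Concluding remarks

For samples of $n\ge2$ distinct fuzzy numbers, the breakdown points of S, Q and T follow from Proposition III.1 and the identity $h+l=n+1$. The proof of Theorem IV.1 does not distinguish between the estimates or between even and odd $n$. With the same assumption on the sample, it also covers:

- any estimate that always lies between $r_{(1)}$ and $r_{(h)}$, such as a weighted mean of $r_{(1)},\dots,r_{(h)}$;
- any unbounded metric space in place of the fuzzy numbers with $\rho_1$. The only change is to choose the $l$ outliers successively, each at distance at least $t$ from $\widetilde x_1$ and from those already chosen.

The values in Theorem IV.1 are due to [2], and to [3], [4] for real data. The contributions of this paper are their reduction to the two bounds and the clarification of the maximality statement for fuzzy data. The proofs of [2] are in supplementary material that was not available for this work, so the comparison in Section I refers to the classical scheme of [4], described from memory.
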